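# OPTIMUM RATES OF CONVERGENCE FOR THE PARAMETERS OF A REGULARLY VARYING COVARIANCE SPECTRUM

Claude

*Autonomous unpublished manuscript*

Suppose a covariance operator has unknown eigenvectors and eigenvalues $Cj^{-\alpha}\{1+O(j^{-\rho})\}$, where $\alpha>1$. We show that the minimax rate for estimating $\alpha$ from $n$ centred Gaussian observations is $\{n(\log n)^{2/\alpha}\}^{-\rho}$ if $0<\rho<1$, and $n^{-1}$ if $\rho\ge1$. The rate for $C$ is slower by the factor $\log n$. One explicit pair of estimators attains these rates without knowledge of $\rho$, and does so for all centred data whose standardized principal component scores are independent with bounded fourth moments.

*Key words and phrases.* Regular variation, covariance operator, minimax rate, adaptive estimation.

## 1. Introduction

Power laws are now fitted to the eigenvalues of covariances as well as to the tails of distributions. The exponent of decay governs the accuracy of functional and kernel regression (Hall and Horowitz, 2007; Caponnetto and De Vito, 2007), and its value for populations of neurons is disputed (Stringer et al., 2019; Pospisil and Pillow, 2024). For a scalar sample from a density behaving like $C\alpha x^{\alpha-1}\{1+O(x^{\rho\alpha})\}$ at the origin, Hall and Welsh (1984) proved that the best rate for $\alpha$ is $n^{-\rho/(2\rho+1)}$, and that $C$ costs a further factor $\log n$. We shall solve the corresponding problem for a spectrum. Here the quantities obeying the power law are not observed. The sample covariance has at most $n$ nonzero eigenvalues, and these are biased, whereas $\alpha$ and $C$ describe the limiting behaviour of an infinite sequence.

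Let $H$ be a real, separable Hilbert space of infinite dimension. Fix $\alpha_0>1$, positive constants $C_0,\rho,A$, and $0<\varepsilon<\min(\alpha_0-1,C_0)$. Write $\mathcal D=\mathcal D(\alpha_0,C_0,\varepsilon,\rho,A)$ for the class of covariance operators $\Sigma$ on $H$ whose positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy

$$\lambda_j=Cj^{-\alpha}(1+r_j),\qquad |r_j|\le Aj^{-\rho},\qquad j\ge1,\tag{1.1}$$

with $|\alpha-\alpha_0|\le\varepsilon$ and $|C-C_0|\le\varepsilon$. The orthonormal eigenvectors $e_j$ are arbitrary and unknown. Put $\xi=1/\alpha$. When $\rho\le1$, the number $N(x)$ of eigenvalues exceeding $x$ equals $(C/x)^{\xi}\{1+O(x^{\rho\xi})\}$ as $x\to0$, so that $\rho$ plays the same role as in the scalar problem. We observe

$$X_i=\sum_{j\ge1}\lambda_j^{1/2}Z_{ij}e_j,\qquad 1\le i\le n,\tag{1.2}$$

where the scores $Z_{ij}$ are independent, with mean zero, variance one and $EZ_{ij}^4\le B$. The lower bounds are proved for Gaussian scores, and the upper bounds for all such scores.

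The optimum rate for $\alpha$ proves to be

$$a_n(\alpha)=\begin{cases}\{n(\log n)^{2/\alpha}\}^{-\rho},&0<\rho<1,\\ n^{-1},&\rho\ge1,\end{cases}$$

and that for $C$ is $a_n(\alpha)\log n$. The answer differs from the scalar one in three ways. First, the rate for $\alpha$ is faster than $n^{-1/2}$ as soon as $\rho\ge1/2$. Secondly, for $\rho<1$ it is the order of the bound on $r_j$ at $j=n(\log n)^{2/\alpha}$. In this sense the data reach beyond the rank of the sample covariance by exactly the factor $(\log n)^{2/\alpha}$. Thirdly, ignorance of $\rho$ does not affect the rate, whereas for scalar tails it costs a power of $\log\log n$ (Carpentier and Kim, 2015).

As far as we know, minimax rates for this problem have not been obtained before. The closest work concerns spectra in finite dimension. El Karoui (2008) and Ledoit and Wolf (2015) invert the Marchenko–Pastur equation, Deitmar (2025) obtains errors of order nearly $n^{-1}$ for analytic linear spectral statistics, and Kong and Valiant (2017) recover a spectrum from its moments. These results do not give rates for $\alpha$ or $C$, which depend on the singularity of $N$ at the origin.

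Several of our tools have precedents. The pairing of moment matching with approximation theory follows Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). Yang (2026) deforms a finite spectrum, holding its first moments fixed, to bound total variation in a sketching problem. The statistics in our Lemma 1 are centred versions of the cycle statistics of Li, Nguyen and Woodruff (2014). Lemma 3 is a dimension-free form of the Marchenko–Pastur equation; see Jacot et al. (2020) and Cheng and Montanari (2024) for results of this type. The final selection rule is that of Lepski (1990).

## 2. Lower bounds to rates of convergence

In this section the scores are standard normal, and $\alpha_n$ and $C_n$ are arbitrary measurable functions of $X_1,\dots,X_n$.

**THEOREM 1.** *For each class $\mathcal D$ there is a constant $c>0$ such that, for Gaussian data and every sequence of estimators $\alpha_n$,*

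$$\liminf_{n\to\infty}\ \sup_{\Sigma\in\mathcal D}P_\Sigma\{|\alpha_n-\alpha|>c\,a_n(\alpha)\}\ge\tfrac14 .$$

**THEOREM 2.** *For each class $\mathcal D$ there is a constant $c>0$ such that, for Gaussian data and every sequence of estimators $C_n$,*

$$\liminf_{n\to\infty}\ \sup_{\Sigma\in\mathcal D}P_\Sigma\{|C_n-C|>c\,a_n(\alpha)\log n\}\ge\tfrac14 .$$

Put $z_j=(Z_{1j},\dots,Z_{nj})^T$. The Gram matrix of the sample is

$$G=(\langle X_i,X_k\rangle)_{i,k\le n}=\sum_j\lambda_jz_jz_j^T .$$

We write $d(\cdot,\cdot)$ for the total variation distance between the laws of two random elements, and $\|\cdot\|$ for the operator norm. Constants $K$ do not depend on $n$ and may change from line to line. The first of two lemmas shows that small eigenvalues affect the law of a Gram matrix essentially through their first few power sums.

**LEMMA 1.** *There are absolute constants $K$ and $k_0\in\mathbb N$ with the following property. Let $\mu_j:[0,1]\to[0,1]$ be continuously differentiable, with $\sum_j\mu_j(0)<\infty$ and $\sum_j\int_0^1|\mu_j'|<\infty$. Let $W$ be an $n\times n$ Wishart matrix with scale $I$ and $k_0n$ degrees of freedom, independent of the $z_j$. Put*

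$$G_t=W+\sum_j\mu_j(t)z_jz_j^T,\qquad s_k(t)=\sum_j\mu_j'(t)\mu_j(t)^k .$$

*Then*

$$d(G_0,G_1)\le K\int_0^1\Big\{\sum_{k\ge0}2^{-k}|s_k(t)|+2^{-n}\sum_j|\mu_j'(t)|\Big\}\,dt.\tag{2.1}$$

**PROOF.** Write $W=W_0+\sum_{i=1}^my_iy_i^T$, where $W_0$ has $n+2$ degrees of freedom, $m=k_0n-n-2$, and the $y_i$ are $N(0,I)$ vectors, all independent. Put $S_i=I-y_iy_i^T$ and

$$F_k=\frac1{(m)_k}\sum S_{i_1}\cdots S_{i_k},\qquad 1\le k\le n,$$

the sum being over the $(m)_k=m!/(m-k)!$ sequences of distinct indices.

We first bound $F_k$. The entries of $S_i$ have mean zero, and have the same covariances as those of $\Gamma=(g+g^T)/\sqrt2$, where $g$ is an $n\times n$ matrix of independent standard normal variables. These covariances are nonnegative. In the expansion of $E(\operatorname{tr}F_k)^2$, a pair of index sequences contributes only if one is a permutation of the other. Its contribution is then the term in Wick's formula for $E(\operatorname{tr}\Gamma^k)^2$ which pairs the factors of the first trace with those of the second by that permutation. All terms in Wick's formula are nonnegative, and those which do not link the two traces sum to $(E\operatorname{tr}\Gamma^k)^2$. This gives the first of the inequalities

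$$E(\operatorname{tr}F_k)^2\le\frac{\operatorname{var}(\operatorname{tr}\Gamma^k)}{(m)_k},\qquad E\operatorname{tr}F_kF_k^T\le\frac{E\operatorname{tr}\Gamma^{2k}}{(m)_k},$$

and the second follows by the same comparison.

Since $P(\|g\|>2\sqrt n+x)\le e^{-x^2/2}$ for $x>0$ (Davidson and Szarek, 2001), there is an absolute $K_1\ge1$ with $E\|\Gamma\|^{2k}\le(K_1n)^k$ for $k\le n$. The Gaussian Poincaré inequality, $\operatorname{var}f(g)\le E|\nabla f(g)|^2$, gives

$$\operatorname{var}(\operatorname{tr}\Gamma^k)\le2k^2E\operatorname{tr}\Gamma^{2k-2}\le2k^2(K_1n)^k .$$

Take $k_0\ge16K_1+4$, so that $(m)_k\ge(16K_1n)^k$. Then

$$E|\operatorname{tr}F_k|\le2k\,4^{-k},\qquad E\|F_n\|\le n^{1/2}4^{-n}.\tag{2.2}$$

For nonnegative definite $V$, let $\psi_t=E\exp(-\frac12\operatorname{tr}VG_t)$. This equals $\det(I+V)^{-k_0n/2}\prod_j\det(I+\mu_jV)^{-1/2}$. It is absolutely continuous in $t$, with

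$$\psi_t'=-\tfrac12\psi_t\sum_j\mu_j'\operatorname{tr}\{V(I+\mu_jV)^{-1}\}.\tag{2.3}$$

If $U=V(I+V)^{-1}$, then $V(I+\mu V)^{-1}=U\{I-(1-\mu)U\}^{-1}$, and so

$$V(I+\mu V)^{-1}=\sum_{k=0}^{n-1}(1-\mu)^kU^{k+1}+(1-\mu)^nU^nV(I+\mu V)^{-1}.\tag{2.4}$$

Now change the probability measure by the density $\psi_t^{-1}\exp(-\frac12\operatorname{tr}VG_t)$. The variables $W_0,y_i,z_j$ remain independent. The scale of $W_0$ and the covariance of $y_i$ become $(I+V)^{-1}$, and the covariance of $z_j$ becomes $(I+\mu_jV)^{-1}$. Thus $F_k$ has mean $U^k$. The inverse of a Wishart matrix with $n+2$ degrees of freedom has mean equal to the inverse of its scale (Muirhead, 1982, Section 3.2), so $W_0^{-1}-I$ has mean $V$. Define $b_k=\sum_j\mu_j'(1-\mu_j)^k$ and

$$\Lambda_t=\sum_{k=0}^{n-1}b_k\operatorname{tr}F_{k+1}+\sum_j\mu_j'(1-\mu_j)^n\,z_j^TF_n(W_0^{-1}-I)z_j .$$

By (2.3) and (2.4), under the original measure,

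$$\psi_t'=-\tfrac12E\{\Lambda_t\exp(-\tfrac12\operatorname{tr}VG_t)\}.$$

By (2.2) and $E\|W_0^{-1}-I\|\le n+1$,

$$E|\Lambda_t|\le K\sum_k3^{-k}|b_k|+n^{3/2}(n+1)4^{-n}\sum_j|\mu_j'| .$$

Since $\Lambda_t$ does not involve $V$, uniqueness of Laplace transforms shows that for every Borel set $\mathcal S$,

$$P(G_1\in\mathcal S)-P(G_0\in\mathcal S)=-\tfrac12\int_0^1E(\Lambda_t;\,G_t\in\mathcal S)\,dt.$$

Finally, $|b_k|\le\sum_l\binom kl|s_l|$ and $\sum_k\binom kl3^{-k}=\frac32\,2^{-l}$. This proves (2.1). ∎

The second lemma passes from Gram matrices to arbitrary estimators. It needs some care, because there is no uniformly distributed rotation of $H$. Let $Y$ be the $n\times n$ matrix with rows $\lambda_j^{1/2}z_j^T$, $j\le n$.

**LEMMA 2.** *Let $\lambda^0,\lambda^1$ be two positive, nonincreasing, summable sequences, and let $\delta$ be the total variation distance between the corresponding laws of $(Y,G)$. For every Borel set $\mathcal S\subset H^n$,*

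$$\sup{}_0\,P_\Sigma(\mathcal S)+\sup{}_1\,P_\Sigma(\mathcal S^c)\ge1-\delta,$$

*where $\sup_l$ is taken over operators whose positive eigenvalues are $\lambda^l$.*

**PROOF.** Take integers $n=n_{-1}<n_0<n_1<\cdots$, and identify $H$ with the orthogonal sum of Euclidean spaces $H_k$ of dimensions $n+n_k-n_{k-1}$, $k\ge0$. Let $O_k$ be a Haar distributed orthogonal map of $H_k$. For $k\ge1$, let $Q_k$ be uniformly distributed on the symmetric $n\times n$ matrices with $0<Q<I$. Take all these independent of each other and of the scores, and put $Q_0=I-\sum_{k\ge1}2^{-k}Q_k$. For $x\in\ell^2$, with $x'=(x_1,\dots,x_n)^T$, let $Jx$ have component

$$O_k\big(2^{-k/2}Q_k^{1/2}x',\ x_{n_{k-1}+1},\dots,x_{n_k}\big)$$

in $H_k$. Then $J$ is a linear isometry. Taking the $e_j$ in (1.2) to be the images of the coordinate vectors defines a prior on the operators with either spectrum.

The Gram matrix of the components of the sample in $H_k$ is

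$$T_k=T_k^*+\sum_{n_{k-1}<j\le n_k}\lambda_jz_jz_j^T,\qquad T_k^*=2^{-k}Y^TQ_kY .$$

Because of the $O_k$, the conditional law of the sample given $(T_0,T_1,\dots)$ is the same for both spectra. Also, $(T_0,T_1,\dots)$ is a function of $(G,T_1,T_2,\dots)$, since $\sum_{k\ge0}T_k=G$.

Given the scores, $T_1^*,T_2^*,\dots$ are independent, and they have densities because $Y$ is almost surely invertible. Each $T_k$ is a translate of $T_k^*$ by a matrix of norm at most $\sum_{j>n_{k-1}}\lambda_j|z_j|^2$, which tends to zero almost surely as $n_{k-1}\to\infty$. Fix $\eta>0$. By continuity of translation in $L^1$ and dominated convergence, we may choose $n_0,n_1,\dots$ so that for each $k\ge1$, and for both spectra, the expected conditional distance between $T_k$ and $T_k^*$ is at most $\eta2^{-k}$. Then

$$d\{(G,T_1,T_2,\dots),(G,T_1^*,T_2^*,\dots)\}\le\eta .$$

The second sequence is obtained from $(Y,G)$ by a randomization which does not depend on the spectrum. The two mixed laws of the sample are therefore within distance $\delta+2\eta$. As $\eta$ is arbitrary, the lemma follows. ∎

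**PROOF OF THEOREM 1.** Put

$$\lambda_j^0=C_0j^{-\alpha_0},\qquad \nu=(k_0+2)n,\qquad\tau=\lambda^0_\nu .$$

For large $n$ we shall construct a spectrum $\lambda^1$ satisfying (1.1), with parameters $\alpha_1,C_1$, such that

$$\alpha_1-\alpha_0\asymp a_n(\alpha_0),\qquad\log(C_1/C_0)\sim(\alpha_1-\alpha_0)\log n,\qquad\delta\le\tfrac12 .\tag{2.5}$$

Both spectra are then admissible in $\mathcal D$, and $a_n(\alpha_1)\sim a_n(\alpha_0)$. The theorem will follow from Lemma 2 with $\mathcal S=\{|\alpha_n-\alpha_0|\ge(\alpha_1-\alpha_0)/2\}$.

To make Lemma 1 applicable, note that the matrix with rows $(\lambda^0_j)^{1/2}z_j^T$, $n<j\le\nu$, is distributed as $\tau^{1/2}Z+Z'$, where $Z$ has independent standard normal entries and $Z'$ is independent of $Z$. Since $Z'$ has rank at most $n$, a rotation depending only on $Z'$ makes its last $k_0n$ rows vanish. Hence $\sum_{n<j\le\nu}\lambda_j^0z_jz_j^T$ is distributed as $\tau W$ plus an independent matrix. Consequently, if the eigenvalues with $j\le\nu$ stay fixed while the others move along paths $\tau\mu_j(t)$, the distance between the initial and final laws of $(Y,G)$ is bounded by the right side of (2.1), with sums over $j>\nu$.

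*The case $\rho\ge1$.* Let $\gamma=\eta/n$ with $0<\eta<1$, and put $\lambda^1_j=\tau(\nu/j)^{\alpha_0+\gamma}$. This is an exact power law, with $\alpha_1=\alpha_0+\gamma$ and $C_1=C_0\nu^\gamma$. First move the eigenvalues with $j>\nu$, using $\mu_j(t)=(\nu/j)^{\alpha_0+t\gamma}$. Since

$$\sum_{j>\nu}|\mu_j'|\le\gamma\sum_{j>\nu}(\nu/j)^{\alpha_0}\log(j/\nu)\le K\eta,$$

this changes the law of $(Y,G)$ by at most $K\eta$. Next change those with $j\le\nu$. The Kullback–Leibler divergence between the two laws of $(\lambda_j^{1/2}z_j)_{j\le\nu}$ is at most

$$Kn\gamma^2\sum_{j\le\nu}\log^2(\nu/j)\le K\eta^2 .$$

By Pinsker's inequality $\delta\le K\eta$, and (2.5) holds for small $\eta$.

*The case $\rho<1$.* In units of $\tau$, the spectrum $\lambda^0$ consists of the solutions of $\nu x^{-\xi_0}=j$, where $\xi_0=1/\alpha_0$. We shall add to $\nu x^{-\xi_0}$ a function $\Delta$ which changes the exponent at the origin, vanishes for $x\ge1$, and has many zero moments. For $0<\eta<1$, put

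$$L=\lceil2\log_2n\rceil,\qquad\gamma=\eta(\nu L^{2\xi_0})^{-\rho},\qquad\xi_1=\xi_0-\gamma,\qquad\sigma=(1-\rho)\xi_1,$$

$$\Psi(s)=\frac1{(1+s)^3}\prod_{k=1}^L\frac{k-s}{k+s},\qquad M(s)=\frac{-\nu\gamma\,\Psi(s)}{\Psi(\xi_0)(s-\xi_0)(s-\xi_1)},$$

$$\Delta(x)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}x^{-s}M(s)\,ds .$$

The constants below do not depend on $\eta$. On $\operatorname{Re}s\ge1$ the function $M$ is analytic and is $O(|s|^{-5})$. Therefore $\Delta$ is twice continuously differentiable, and moving the contour to the right shows that $\Delta(x)=0$ for $x\ge1$. It is real because $M(\bar s)=\overline{M(s)}$. Moving the contour to the left gives

$$\Delta(x)=\theta\nu x^{-\xi_1}-\nu x^{-\xi_0}+R(x),\qquad\theta=\Psi(\xi_1)/\Psi(\xi_0),\tag{2.6}$$

where $R$ is the same integral taken along $\operatorname{Re}s=\sigma$. By Mellin inversion,

$$\int_0^1x^k\Delta(x)\,dx=M(k+1)=0,\qquad0\le k<L.\tag{2.7}$$

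Taking logarithms in the product shows that $\Psi(\xi_0)\asymp L^{-2\xi_0}$ and $\theta=1+O(\gamma\log L)$. For $s=\sigma+iw$,

$$\Big|\frac{k-s}{k+s}\Big|^2=1-\frac{4k\sigma}{(k+\sigma)^2+w^2}\le\exp\Big\{-4\sigma\Big(\frac1k-\frac3{k^2}-\frac{w^2}{k^3}\Big)\Big\}.$$

Use this bound for $k\ge1+|w|$, and the bound 1 for smaller $k$. We obtain $|\Psi(s)|\le KL^{-2\sigma}(1+|w|)^{2\sigma-3}$. Since $\xi_0-\sigma=\rho\xi_0+O(\gamma)$, it follows that

$$|x^lR^{(l)}(x)|\le K\nu\gamma L^{2\rho\xi_0}x^{-\sigma}=K\eta\,\nu^{1-\rho}x^{-\sigma},\qquad x>0,\quad l=0,1,2.\tag{2.8}$$

Together with (2.6), this gives

$$|\Delta(x)|+|x\Delta'(x)|\le K\nu^{1-\rho}x^{-\xi_0}(1+|\log x|),\qquad0<x\le1.\tag{2.9}$$

For $0\le t\le1$ define

$$N_t(x)=\nu x^{-\xi_0}+t\Delta(x)=P_t(x)+tR(x),\qquad P_t(x)=(1-t)\nu x^{-\xi_0}+t\theta\nu x^{-\xi_1}.$$

On $(0,1]$ we have $P_t(x)\ge\frac12\nu x^{-\xi_1}$ for large $n$. By (2.8), each of $N_t$, $-xN_t'$ and $x^2N_t''$ lies there between two positive constant multiples of $P_t$. So $N_t$ is a decreasing bijection of $(0,\infty)$, equal to $\nu x^{-\xi_0}$ for $x\ge1$. Put

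$$\mu_j(t)=N_t^{-1}(j),\qquad\lambda_j^1=\tau\mu_j(1).$$

Then $\tau\mu_j(0)=\lambda_j^0$. The function $\mu_j$ is constant for $j\le\nu$, and takes values in $(0,1)$ for $j>\nu$.

We check (1.1). Let $u=\theta\nu\mu_j(1)^{-\xi_1}$. By (2.6) and (2.8), $|j-u|\le K\eta u^{1-\rho}$. If $\eta$ is small, this forces $u\ge\frac12$, then $u\asymp j$, and then $|j/u-1|\le K\eta j^{-\rho}$. With $\alpha_1=1/\xi_1$,

$$\lambda^1_j=C_1j^{-\alpha_1}(j/u)^{\alpha_1},\qquad C_1=C_0\,\theta^{\alpha_1}\nu^{\alpha_1-\alpha_0}.$$

Thus (1.1) holds for a sufficiently small fixed $\eta$, and so do the first two parts of (2.5).

It remains to bound $\delta$. We have $\mu_j'(t)=h_t(\mu_j(t))$, where $h_t=-\Delta/N_t'$. By (2.9) and the bounds on $N_t'$ and $N_t''$,

$$|h_t(x)|/x+|h_t'(x)|\le K\nu^{-\rho}x^{-\gamma}(1+|\log x|),\qquad0<x\le1 .$$

So $x^kh_t(x)$ has total variation at most $K(k+1)\nu^{-\rho}$ on $(0,1]$. Now a sum $\sum_{j>\nu}f(N_t^{-1}(j))$ differs from

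$$\int_\nu^\infty f(N_t^{-1}(v))\,dv=-\int_0^1f(x)N_t'(x)\,dx$$

by at most the total variation of $f$. Applying this to $x^kh_t(x)$ and to $|h_t(x)|$, and using (2.7) and (2.9), we find

$$|s_k(t)|\le K(k+1)\nu^{-\rho}\quad(k<L),\qquad\sum_j|\mu_j'(t)|\le Kn .$$

The last bound also applies to every $|s_k(t)|$. By Lemma 1,

$$\delta\le K(n^{-\rho}+n2^{-L}+n2^{-n})\to0 .$$

This establishes (2.5), and the theorem. ∎

**PROOF OF THEOREM 2.** By (2.5), the spectra just constructed have $C_1-C_0\asymp a_n(\alpha_0)\log n$. Apply Lemma 2 with $\mathcal S=\{|C_n-C_0|\ge(C_1-C_0)/2\}$. ∎

## 3. Attaining the bounds

We return to the general model (1.2). Our estimators use only the eigenvalues of $G$. For $\kappa>0$, let $\hat\zeta(\kappa)$ be the unique $\zeta>-\lambda_{\min}(G)$ for which $\operatorname{tr}(G+\zeta I)^{-1}=1/\kappa$. Put

$$D(\kappa)=\sum_j\frac{\lambda_j}{\lambda_j+\kappa},\qquad\hat D(\kappa)=n-\frac{\hat\zeta(\kappa)}\kappa=\operatorname{tr}G\{G+\hat\zeta(\kappa)I\}^{-1}.$$

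Both functions are nonincreasing. We shall see that $\hat D(\kappa)$ estimates $D(\kappa)$ with error of order one, provided $D(\kappa)\le n/4$. To reach smaller eigenvalues we combine several values of $\hat D$. For integers $1\le k\le L$, define

$$p_k=1+\frac kL,\qquad\ell=\sum_{k=1}^L\frac1{p_k},\qquad w_k=\frac1{(\ell p_k)^2}\prod_{l\ne k}\frac{p_l+p_k}{p_l-p_k},$$

$$\hat N_L(\kappa)=\sum_{k=1}^Lw_k\hat D(p_k^2\kappa),\qquad I_L(\xi)=\frac{\pi\xi}{\sin\pi\xi}\sum_{k=1}^Lw_kp_k^{-2\xi}.$$

Let $\hat\kappa$ be the least integer power of 2 with $\hat D(\hat\kappa)\le n/16$, and put

$$\tilde\xi_L=\log_2\frac{\hat N_L(\hat\kappa)}{\hat N_L(2\hat\kappa)},\qquad\tilde\alpha_L=\frac1{\tilde\xi_L},\qquad\tilde C_L=\hat\kappa\Big\{\frac{\hat N_L(\hat\kappa)}{I_L(\tilde\xi_L)}\Big\}^{\tilde\alpha_L}.$$

Set $(\tilde\alpha_L,\tilde C_L)=(2,1)$ if $\hat\kappa$ does not exist, if either value of $\hat N_L$ is not positive, or if $\tilde\xi_L\notin(0,1)$. For $n\ge30$ let $L_n=\lfloor\log n/\log30\rfloor$. Let $\hat L$ be the least $L\in\{1,\dots,L_n\}$ such that

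$$\max\Big\{|\tilde\alpha_L-\tilde\alpha_{L'}|,\ \frac{|\log(\tilde C_L/\tilde C_{L'})|}{\log n}\Big\}\le\frac{30^{L'}}n\qquad\text{whenever }L<L'\le L_n .\tag{3.1}$$

Our estimators are $\hat\alpha_n=\tilde\alpha_{\hat L}$ and $\hat C_n=\tilde C_{\hat L}$. They involve none of $\alpha_0,C_0,\varepsilon,\rho,A,B$.

**THEOREM 3.** *Under (1.2), for every class $\mathcal D$ and every sequence $b_n\to\infty$,*

$$\lim_{n\to\infty}\ \inf_{\Sigma\in\mathcal D}P_\Sigma\{|\hat\alpha_n-\alpha|\le b_na_n(\alpha)\}=1 .$$

*The convergence is uniform over independent standardized scores with fourth moments at most $B$. It is also uniform in $\rho$ on compact subsets of $(0,1)$, and on $[1,\infty)$.*

**THEOREM 4.** *Under the same conditions, and with the same uniformity,*

$$\lim_{n\to\infty}\ \inf_{\Sigma\in\mathcal D}P_\Sigma\{|\hat C_n-C|\le b_na_n(\alpha)\log n\}=1 .$$

We treat the random error and the bias in separate lemmas.

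**LEMMA 3.** *If $D(\kappa)\le n/4$ and $0<x\le n$, then $P\{|\hat D(\kappa)-D(\kappa)|>x\}\le Kx^{-2}$, where $K$ depends only on $B$.*

**PROOF.** By scaling, take $\kappa=1$. Put $\zeta=n-D(1)\in[3n/4,n]$, and

$$R_j=(G-\lambda_jz_jz_j^T+\zeta I)^{-1},\qquad m=\operatorname{tr}(G+\zeta I)^{-1},\qquad m_j=\operatorname{tr}R_j,$$

$$u_j=z_j^TR_jz_j,\qquad v_j=z_j^TR_j^2z_j,\qquad g_j=\frac{\lambda_j}{1+\lambda_jm_j},\qquad f_j(u)=\frac{\lambda_ju}{1+\lambda_ju}.$$

Since $\|R_j\|\le2/n$, the Sherman–Morrison formula gives

$$m_j-m=\frac{\lambda_jv_j}{1+\lambda_ju_j}\in[0,2/n],\qquad n-\zeta m=\sum_jf_j(u_j).\tag{3.2}$$

At most $n/2$ of the $\lambda_j$ exceed 1, and the rest have sum at most $n/2$. Choose $q=\lceil n/2\rceil$ orthonormal vectors $y$ orthogonal to every $z_j$ with $\lambda_j>1$. Summing $y^T(G+\zeta I)^{-1}y\ge1/\{y^T(G+\zeta I)y\}$ over them, and using the Cauchy–Schwarz inequality, we get

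$$m\ge q^2\Big/\Big(q\zeta+\sum_{\lambda_j\le1}\lambda_j|z_j|^2\Big).$$

Hence $E(1/m)\le4$, and $\bar m=Em\ge\frac14$. As $g_j\le\min(\lambda_j,1/m)$,

$$\sum_jEg_j\le Kn.\tag{3.3}$$

Let $E_j$ denote expectation over $z_j$ alone. For a fixed symmetric matrix $Q$ we have $\operatorname{var}(z_j^TQz_j)\le K\operatorname{tr}Q^2$. Therefore

$$E_j(u_j-m_j)^2\le Km_j/n,\qquad E_j(v_j-\operatorname{tr}R_j^2)^2\le Km_j/n^3.\tag{3.4}$$

By (3.2),

$$m_j-m-g_j\operatorname{tr}R_j^2=g_j(v_j-\operatorname{tr}R_j^2)+g_j(m_j-m)(m_j-u_j).$$

Since $g_jm_j\le1$, it follows that $E_j(m-E_jm)^2\le Kg_j/n^3$. The Efron–Stein inequality, $\operatorname{var}m\le\sum_jE(m-E_jm)^2$, extends to countably many independent variables by martingale convergence. With (3.3) it gives $\operatorname{var}m\le K/n^2$.

To locate $\bar m$, observe that

$$|f_j(u_j)-f_j(m_j)-f_j'(m_j)(u_j-m_j)|\le g_j^2(u_j-m_j)^2,$$

$$|f_j(m_j)-f_j(m)|\le\frac{2g_j}n,\qquad|f_j(m)-f_j(\bar m)|\le\frac{4\lambda_j}{1+\lambda_j}|m-\bar m| .$$

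Take expectations in the second part of (3.2). Using $E_ju_j=m_j$, (3.3), (3.4) and the variance bound, we obtain

$$\Big|n-\zeta\bar m-\sum_jf_j(\bar m)\Big|\le K .$$

The function $n-\zeta u-\sum_jf_j(u)$ vanishes at $u=1$ and has slope at most $-3n/4$. Thus $|\bar m-1|\le K/n$, and $E(m-1)^2\le K/n^2$.

By the Cauchy–Schwarz inequality, $1/\operatorname{tr}(G+uI)^{-1}$ has derivative at least $1/n$ for $u>-\lambda_{\min}(G)$. Hence

$$|\hat D(1)-D(1)|=|\hat\zeta(1)-\zeta|\le n|m^{-1}-1|.$$

This is at most $x$ if $|m-1|\le x/(2n)$, and Chebyshev's inequality completes the proof. ∎

The weights $w_k$ come from a rational analogue of Fejér's kernel, built from the classical Chebyshev–Markov fractions. Put

$$\phi(x)=\sum_{k=1}^L\frac{w_kx}{x+p_k^2}.$$

The next lemma shows that $\phi$ rises from 0 to 1 on the scale $L^{-2}$, although each summand varies on the scale 1.

**LEMMA 4.** *We have $\sum_k|w_k|\le(8e)^L$. Uniformly in $L\ge1$, in $\xi$ in a compact subset of $(0,1)$, and in $0\le\sigma\le\xi$,*

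$$\int_0^\infty x^{-\sigma}|\phi'(x)|\,dx\le KL^{2\sigma},\qquad\int_0^\infty x^{-\xi}\phi'(x)\,dx=I_L(\xi)\asymp L^{2\xi},$$

*and $|(\log I_L)'(\xi)|\le K(1+\log L)$.*

**PROOF.** Note that $L/2\le\ell\le L$ and $\ell p_k\ge1$. Thus

$$\sum_k|w_k|\le\sum_{k=1}^L\frac{(4L)^{L-1}}{(k-1)!\,(L-k)!}=\frac{(8L)^{L-1}}{(L-1)!}\le(8e)^L .$$

Let $\omega(s)=\sum_k\arctan(s/p_k)$ and $g(s)=\sin\omega(s)/(\ell s)$. We claim that

$$\phi(s^2)=1-g(s)^2 .\tag{3.5}$$

Indeed,

$$\cos2\omega(s)=\frac{\prod_k(p_k+is)^2+\prod_k(p_k-is)^2}{2\prod_k(p_k^2+s^2)} .$$

So the right side of (3.5), which equals $1-(1-\cos2\omega)/(2\ell^2x)$, is a rational function of $x=s^2$. It vanishes at 0 and is bounded at infinity. Its only poles are simple ones at the points $-p_k^2$, with residues

$$-\ell^{-2}\prod_{l\ne k}\frac{p_l+p_k}{p_l-p_k}=-w_kp_k^2 .$$

These properties characterize $\phi$, and (3.5) follows.

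For $s>0$ we have $0\le\omega'\le\ell$ and $|\omega''|\le2\ell s$. Hence $|g|\le\min\{1,1/(\ell s)\}$, $|g'|\le2/s$ and $|(\sin\omega)''|\le K\ell^3s$. The representation $g(s)=\ell^{-1}\int_0^1(\sin\omega)'(us)\,du$ then gives $|g'|\le K\ell^2s$. Writing $y=\ell^2x$ and using $\phi'(s^2)=-g(s)g'(s)/s$, we obtain

$$|\phi'(x)|\le K\ell^2\min(1,y^{-3/2}),\qquad\max(0,1-y^{-1})\le\phi(x)\le\min(1,Ky).$$

The first inequality bounds $\int x^{-\sigma}|\phi'|$. Termwise integration gives $\int x^{-\xi}\phi'=I_L(\xi)$, and integration by parts gives

$$I_L(\xi)=\xi\ell^{2\xi}\int_0^\infty y^{-\xi-1}\phi(y/\ell^2)\,dy .$$

By the bounds on $\phi$, the last integral is bounded away from zero and infinity, and has bounded derivative in $\xi$. ∎

**PROOF OF THEOREMS 3 AND 4.** All constants below are uniform in the sense of Theorem 3. Put $\rho'=\min(\rho,1)$ and $\sigma=(1-\rho')\xi$. We first show that

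$$|N(x)-(C/x)^\xi|\le Kx^{-\sigma},\qquad x>0.\tag{3.6}$$

Write $u=(C/x)^\xi$. For large $u$, (1.1) gives $N=N(x)\asymp u$, and then $\lambda_N>x\ge\lambda_{N+1}$ gives $|N-u|\le1+Ku^{1-\rho'}$. For bounded $u$, it is enough that $N\le(1+A)^\xi u$.

Define $\kappa_1,\kappa_2$ by $D(\kappa_1)=n/8$ and $D(\kappa_2)=n/32$. Since $D(\kappa)=\int_0^\infty N(\kappa x)(1+x)^{-2}dx$, (3.6) gives $\kappa_1\asymp\kappa_2\asymp n^{-\alpha}$. The set $\mathcal K$ of integer powers of 2 in $(\kappa_1,4\kappa_2]$ therefore has bounded cardinality. By Lemma 3 and the monotonicity of $\hat D$, both $\hat\kappa$ and $2\hat\kappa$ lie in $\mathcal K$ with probability $1-O(n^{-2})$.

Fix $b\ge1$. Let $\mathcal E$ be the event that $\hat\kappa,2\hat\kappa\in\mathcal K$ and

$$|\hat D(p_k^2\kappa)-D(p_k^2\kappa)|\le b(1.1)^L\qquad\text{for all }\kappa\in\mathcal K,\ 1\le k\le L\le L_n .$$

By Lemma 3, for large $n$,

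$$P(\mathcal E^c)\le Kn^{-2}+Kb^{-2}\sum_LL(1.1)^{-2L}\le K(n^{-2}+b^{-2}).\tag{3.7}$$

From now on we work on $\mathcal E$. By (3.6) and Lemma 4,

$$\sum_kw_kD(p_k^2\kappa)=\sum_j\phi(\lambda_j/\kappa)=\int_0^\infty N(\kappa x)\phi'(x)\,dx=(C/\kappa)^\xi I_L(\xi)+O\{(L^2/\kappa)^\sigma\}.$$

For $\kappa\in\mathcal K$ the leading term is of exact order $nL^{2\xi}$. Since $1.1\times8e<24$, it follows that

$$\hat N_L(\kappa)=(C/\kappa)^\xi I_L(\xi)\{1+O(\epsilon_L)\},\qquad\epsilon_L=(nL^{2\xi})^{-\rho'}+b\,24^L/n .$$

Here $\max_{L\le L_n}\epsilon_L\to0$. Taking the ratio of the values at $\hat\kappa$ and $2\hat\kappa$ gives $\tilde\xi_L=\xi+O(\epsilon_L)$. Then, by Lemma 4,

$$\log\frac{\tilde C_L}C=(\tilde\alpha_L\xi-1)\log\frac C{\hat\kappa}+\tilde\alpha_L\log\frac{I_L(\xi)}{I_L(\tilde\xi_L)}+O(\epsilon_L)=O(\epsilon_L\log n).$$

So there is a constant $K_2$ such that, for large $n$ and all $L\le L_n$,

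$$E_L:=\max\Big\{|\tilde\alpha_L-\alpha|,\ \frac{|\log(\tilde C_L/C)|}{\log n}\Big\}\le K_2\epsilon_L .$$

Let $L_*$ be the least $L\ge1$ with $K_2\epsilon_L\le30^L/(2n)$. Since $30^{L_n}/n\ge1/30$, we have $L_*\le L_n$ for large $n$. Since $\epsilon_L/30^L$ decreases, $E_L\le30^L/(2n)$ whenever $L_*\le L\le L_n$. Therefore $L_*$ satisfies (3.1), so that $\hat L\le L_*$, and

$$E_{\hat L}\le30^{L_*}/n+E_{L_*}\le2\cdot30^{L_*}/n.\tag{3.8}$$

If $\rho\ge1$, then $n\epsilon_L\le1+b\,24^L$, and so $L_*$ is bounded by a constant depending on $b$.

If $\rho<1$, then $30^{L_*}\ge2K_2n^{1-\rho}L_n^{-2}$. Hence $L=L_*-1$ exceeds $c\log n$ for some $c>0$ and all large $n$. For this $L$ we have $30^L/(2n)<K_2\epsilon_L$, while $K_2b\,24^L\le30^L/4$ for large $n$. Consequently

$$30^{L_*}/n\le K(nL^{2\xi})^{-\rho}\le Ka_n(\alpha).$$

In both cases (3.8) gives $E_{\hat L}\le K(b)\,a_n(\alpha)$ on $\mathcal E$ for all large $n$. As $a_n(\alpha)\log n\to0$, the resulting bound on $\log(\hat C_n/C)$ gives a bound of the same order on $\hat C_n-C$. Letting $n\to\infty$ and then $b\to\infty$ in (3.7) proves both theorems. ∎

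Theorems 3 and 4 permit extrapolation of the spectrum, just as a tail estimate permits extrapolation to extreme quantiles. For each fixed $k>1$, they imply that $\hat C_nj^{-\hat\alpha_n}$ estimates $\lambda_j$ with relative error $O_p\{a_n(\alpha)\log n+j^{-\rho}\}$, uniformly in $n\le j\le n^k$.

The numerical constants in the estimators were chosen to simplify the proofs, and we make no claim about their performance at moderate sample sizes. Nor do we determine the exact minimax constants, or the rates when the scores are merely uncorrelated.
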